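# DESCENT FUNCTIONS FOR QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Frank and Wolfe asked for a function on the vertices of the primal-dual polyhedron of a concave quadratic program which, until a solution is reached, can always be lowered by moving to an adjacent vertex. The sum of the square roots of the complementary products is such a function. We determine all sums of one continuous term per complementary pair which serve for problems of every size. We also show that every such function of the vertex alone, continuous or not, needs exponentially many steps on some problem, whatever the pivot rule.

## 1. INTRODUCTION

Frank and Wolfe [7] reduce a concave quadratic program to the search for a complementary vertex of one polyhedron, the set of primal and dual feasible points. In their Section 5 they consider walking to that vertex along edges, guided by a function which falls at every step. They report that two candidates studied by Barankin and Dorfman [2], the duality gap and the number of violated complementary pairs, have false local minima. They leave open whether any function will do, and we know of no later answer. Here we ask which functions of the vertex alone will do, and how fast the best of them can be.

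These *descent functions* are defined in Section 2.

Section 3 shows that they exist. One is obtained from the duality gap by taking the square root of each term. The result is a simplex method which, once started, never leaves the polyhedron and needs no interpolation and no list of visited vertices.

Section 4 builds small problems which force inequalities on every descent function.

Section 5 applies these inequalities to continuous functions. Let $\phi$ be continuous with $\phi(0,0)=0$. Its sum over the complementary pairs is a descent function for problems of all sizes exactly when $\phi$ is concave, vanishes on the axes, and increases strictly in each argument off the axes. For the $q$-th power of the product this means $0<q\le\frac12$. Moreover, for problems with at least four variables and only sign constraints, no descent function of any form is differentiable on the whole closed orthant.

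Section 6 treats arbitrary descent functions for problems with $n\ge 9$ variables and only sign constraints. For each of them there is a strictly concave problem, and a vertex of it, from which every descending path to a solution has at least $2^{\lfloor (n-1)/4\rfloor}$ edges.

Section 7 compares these results with earlier work. Some elementary facts, cited as [App. a] and so on, are collected in Section 8.

## 2. DESCENT FUNCTIONS

The problem is to maximize $px-x'Cx$ subject to $x\ge0$, $Ax\le b$. Here $A$ is $m\times n$, the matrix $C$ is symmetric and positive semidefinite, and a prime denotes transposition. Its *primal-dual polyhedron* $P$ consists of the vectors

$$z=(x,y,u,v)\ge0,\qquad Ax+y=b,\qquad 2Cx+A'u-v=p'. \tag{2.1}$$

We arrange the components of $z$ in the $N=m+n$ ordered pairs $(x_j,v_j)$ and $(y_i,u_i)$, and call these $z_1,\dots,z_N$. Other vectors with $2N$ components are divided in the same way. For $a=(a_1,a_2)$ put $\pi(a)=a_1a_2$. Inequalities between vectors, strict or not, hold in every component.

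A pair of a non-negative vector is *violated* if both its members are positive, *single* if exactly one is, and *empty* if neither is. A point of $P$ with no violated pair is a *solution*. The $x$-parts of the solutions are exactly the maximizers [7, Section 3].

A vertex is *non-degenerate* if exactly $N$ of its components are positive. It then has as many empty pairs as violated ones. Each edge leaving it is obtained by raising one zero component while holding the other zero components fixed. If that edge is bounded, passing to its far end is a single change of basis. Two vertices joined by an edge are *neighbors*.

**DEFINITION:** A real function $\Phi$ on the non-negative orthant of $2N$ dimensions is a *descent function* for the size $(m,n)$ if, in every problem of that size, each vertex of $P$ which is not a solution has a neighbor at which $\Phi$ is smaller.

It matters that $\Phi$ sees only the vector $z$. If it could depend on the data, we could first find a solving vertex and then take the sum of the components which vanish there. This linear function has the required property, but presupposes the answer.

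Concavity of the objective will be used in the following form. Let $w$ be a combination of the coefficient rows of (2.1), with multipliers $\alpha$ and $\beta$ for the two groups of equations. Then $w_x=A'\alpha+2C\beta$, $w_v=-\beta$, $w_y=\alpha$ and $w_u=A\beta$, so that

$$\sum_i\pi(w_i)=-2\beta'C\beta\le0. \tag{2.2}$$

## 3. THE COMPUTATION

**PRELIMINARIES:** Let $z$ be a vertex, possibly degenerate, which is not a solution. Let $I$ and $D$ index its violated and its empty pairs. Let $c$ be any row vector which is positive on both members of each pair in $I$ and zero elsewhere.

Let $K$ be the cone of vectors $h$ which satisfy the homogeneous equations of (2.1), vanish on the zero members of the single pairs, and are non-negative on the empty pairs. Call $\mu$ a *multiplier* if it vanishes wherever $z$ is positive and is non-negative on the empty pairs.

Some $h$ in $K$ has $ch<0$. Otherwise Farkas' lemma gives a multiplier $\mu$ such that $w=c-\mu$ is a combination of the rows of (2.1). But then $\pi(w_i)$ is positive on $I$, zero on the single pairs and non-negative on $D$, contrary to (2.2).

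Now minimize

$$g(h)=\sum_{j\in D}\pi(h_j)\quad\text{subject to}\quad h\in K,\ \ ch\le-1 .$$

Here $g\ge0$, and a quadratic function bounded below on a non-empty polyhedron attains its minimum [7, App. i]. At a minimizer $h$, the Kuhn-Tucker conditions give a number $\lambda\ge0$ and a multiplier $\mu$, complementary to $h$, such that

$$w=\nabla g(h)+\lambda c-\mu$$

is a combination of the rows. We have $\pi(w_i)=\lambda^2\pi(c_i)$ on $I$ and $\pi(w_i)=0$ on the single pairs. For $j$ in $D$,

$$\pi(w_j)=(h_{j2}-\mu_{j1})(h_{j1}-\mu_{j2})=\pi(h_j)+\pi(\mu_j).$$

All these terms are non-negative, so (2.2) gives $\pi(h_j)=0$ for every $j$ in $D$.

Consider the face of $P$ obtained by holding at zero every component which vanishes in both $z$ and $h$. No pair outside $I$ is violated on it. It contains $z+\epsilon h$ for small $\epsilon>0$, so its vertex $z$ does not minimize $c$ over it. Hence $c$ decreases along one of its edges at $z$, and that edge is bounded because $c$ is non-negative on $P$. This proves the

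**EDGE LEMMA:** For every such $c$, the vertex $z$ has a neighbor $\bar z$ with $c\bar z<cz$, joined to it by an edge on which no pair outside $I$ is violated.

Call a continuous function $\phi$ on the closed quadrant *admissible* if it is concave, vanishes on both axes, and is strictly increasing in each argument on the open quadrant. Put

$$\Phi_\phi(z)=\sum_{i=1}^N\phi(z_i). \tag{3.1}$$

For $i$ in $I$, take $c_i$ to be a supergradient of $\phi$ at $z_i$. Both its components are positive, since $\phi$ increases strictly. The neighbor given by the lemma satisfies

$$\Phi_\phi(\bar z)=\sum_{i\in I}\phi(\bar z_i)\le\Phi_\phi(z)+c(\bar z-z)<\Phi_\phi(z).$$

The question of [7] is therefore answered by the

**EXISTENCE THEOREM:** If $\phi$ is admissible, $\Phi_\phi$ is a descent function for every size. In particular this is true of

$$\sum_j\sqrt{x_jv_j}+\sum_i\sqrt{y_iu_i}. \tag{3.2}$$

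Other admissible functions of $(s,t)$ are $st/(s+t)$, taken as zero at the origin, and the Fischer-Burmeister function $s+t-\sqrt{s^2+t^2}$ of [6].

**THE ALGORITHM:** Suppose first that all vertices are non-degenerate.

*Phase I:* Find a feasible basis of (2.1). If there is none, the program has no solution.

*Phase II:* If no pair has both members basic, stop. Otherwise form $c$ as above and compute its reduced costs. Bring into the basis any variable with negative reduced cost whose partner is also non-basic. Repeat.

The Edge Lemma says that there is always such a variable. Any one of them lowers $\Phi_\phi$, by the inequality just proved, so the process terminates.

Degeneracy is removed by the perturbation of the right side in [4]. The perturbed system again has the form (2.1), and its last basis gives a solution when the perturbation is withdrawn.

One may also take $c_i=(1,1)$ on $I$. If $k$ is the number of violated pairs and $\sigma$ the sum of their members, each step then lowers $k+\sigma/(1+\sigma)$. Thus the counting function of Barankin and Dorfman fails only through ties, and becomes a descent function once they are broken in this way.

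## 4. TEST PROBLEMS

A *test problem* is one with $m=0$ and $C$ positive definite. It amounts to minimizing a strictly convex quadratic function $F$ over $x\ge0$, and $P$ is the non-negative part of the graph $v=\nabla F(x)$.

In this section $\Phi$ is any descent function for the size $(0,n)$, with $n\ge3$. It need not be continuous. Its defining property will be used only at non-degenerate vertices of test problems.

**FORCED STEPS:** Call a non-negative vector *$i$-simple* if pair $i$ is its only violated pair and it has exactly one empty pair. Let $z$ be such a vector, with $z_i=a$, with pair $j$ empty, and with pair $l$ single. Choose $\bar a$ with $0<\bar a<a$. We shall build a test problem in which $z$ has just one neighbor. At that neighbor, pair $i$ equals $\bar a$, pair $l$ is empty, pair $j$ has any prescribed single value, and the other pairs are unchanged.

Begin with two variables. Put $X=x_i-a_1$ and, for positive $\omega$ and $\alpha$,

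$$F=a_2X+\tfrac{\omega}{2}\left[(\alpha x_j-X)^2+X^2\right].$$

Solving $v=\nabla F$ for pair $i$ gives

$$(x_i,v_i)=a+\alpha x_j\,(1,\omega)-\frac{v_j}{\omega\alpha}\,(1,2\omega). \tag{4.1}$$

Given $r>0$, we can choose $\omega$ and $\alpha$ so that raising $v_j$ to $r$ carries pair $i$ from $a$ to $\bar a$. Raising $x_j$ increases both members of pair $i$. By reversal of all pairs [App. a], there is also a function $F$ for which $x_j$ and $v_j$ exchange these roles.

Suppose $z_l=(0,t)$. To either function add

$$tx_l+\beta x_lX+\tfrac{\gamma}{2}x_l^2,\qquad \beta=t/(a_1-\bar a_1),$$

with $\gamma$ large enough for strict convexity. The expression for $x_i$ in terms of $x_j$ and $v_j$ is unchanged. The expression for $v_i$ gains the term $\beta x_l$, and $v_l=t+\beta X+\gamma x_l$. Make the remaining pairs idle [App. b].

Now $z$ is a non-degenerate vertex, and all its edges but one are rays. The exception ends when $v_l$ reaches zero, which happens when pair $i$ reaches $\bar a$. The case $z_l=(t,0)$ follows by another reversal. Since the neighbor is unique, $\Phi$ is smaller there.

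Such steps can be chained. Let $z$ and $\bar z$ be $i$-simple, with $\bar z_i<z_i$. Move the empty place through all the indices other than $i$, ending at the empty pair of $\bar z$. Each time it leaves an index, give that pair its value in $\bar z$, or any single value if that pair is empty in $\bar z$. Meanwhile lower pair $i$ from $z_i$ to $\bar z_i$ in equal steps. We obtain the

**COMPARISON LEMMA:** If $z$ and $\bar z$ are $i$-simple and $\bar z_i<z_i$, then $\Phi(\bar z)<\Phi(z)$.

For each $i$ fix one $i$-simple vector, and let $\psi_i(a)$ be the value of $\Phi$ when its pair $i$ is replaced by $a$. For every $i$-simple $z$,

$$0<a<z_i<\hat a\quad\text{implies}\quad\psi_i(a)<\Phi(z)<\psi_i(\hat a). \tag{4.2}$$

**CHORDS:** Let $z\ge0$ have exactly $k\ge1$ violated pairs, indexed by $I$, and exactly $k$ empty pairs, indexed by $D$. Let $h$ vanish outside $I$ and satisfy $\sum_i\pi(h_i)>0$. Suppose the line through $z$ with direction $h$ meets the orthant in a bounded segment, with ends $z^+$ and $z^-$.

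Write $x^0,v^0$ for the $x$- and $v$-parts of $z$ on $I$, and $h^x,h^v$ for those of $h$. There is a symmetric positive definite $G$ with $Gh^x=h^v$ [App. c]. Take a non-singular $k\times k$ matrix $V$ whose columns $V_j$ are all close to $h^x$, and a number $\rho>0$. Put $X=x_I-x^0$ and

$$F=(v^0)'X+\tfrac12X'GX+\tfrac12\left|x_D-\rho V^{-1}X\right|^2,$$

and make the remaining pairs idle. The equations $v=\nabla F$ become

$$X=\rho^{-1}V(x_D-v_D),\qquad v_I=v^0+GX-\rho\,(V')^{-1}v_D .$$

Thus $z$ is a non-degenerate vertex. When a member of the $j$-th empty pair is raised at the rate $\rho$, the vector $(x_I,v_I)$ moves with velocity

$$(V_j,\;GV_j)\qquad\text{or}\qquad\left(-V_j,\;-GV_j-\rho^2W_j\right),$$

where $W_j$ is the $j$-th column of $(V')^{-1}$. By choosing first $V$ and then $\rho$, we bring these velocities as close as we please to $h$ and $-h$. Since $z$ is positive on $I$, the far ends of the edges approach $z^+$ and $z^-$. The edges belonging to idle pairs are rays. Some neighbor has a smaller value of $\Phi$, and so we have the

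**CHORD LEMMA:** Under these hypotheses, for every $\epsilon>0$ there is a vector $\bar z\ge0$, within $\epsilon$ of $z^+$ or of $z^-$, with $\Phi(\bar z)<\Phi(z)$. Its pattern of zeros differs from that of $z$ only in that one member of an empty pair has become positive and at least one member of a violated pair has become zero.

Apply this with $k=2$, the violated pairs being $z_i=a$ and $z_l=f$. For $\tau>0$ take

$$h_i=-3\tau\,(2a_1,a_2),\qquad h_l=(2f_1,f_2).$$

At the end $z-\frac12h$, pair $l$ is $(0,f_2/2)$ and pair $i$ exceeds $(1+\tau)a$. At the end $z+h/(6\tau)$, pair $i$ is $(0,a_2/2)$ and pair $l$ exceeds $f/(6\tau)$. For small $\epsilon$, the vector $\bar z$ is therefore $i$-simple with $\bar z_i>(1+\tau)a$, or $l$-simple with $\bar z_l>f/(6\tau)$. By (4.2) we obtain the

**EXCHANGE LEMMA:** If $z\ge0$ has exactly two violated pairs, $i$ and $l$, and exactly two empty pairs, then for every $\tau>0$

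$$\Phi(z)>\operatorname{Min}\left\{\psi_i\big((1+\tau)z_i\big),\ \psi_l\big(z_l/(6\tau)\big)\right\}. \tag{4.3}$$

## 5. CONTINUOUS DESCENT FUNCTIONS

Let the function $\Phi$ of Section 4 now be continuous on the closed orthant. Then (4.2) gives $\Phi(z)=\psi_i(z_i)$ for $i$-simple $z$. Passing to limits,

$$\Phi(z)=\psi_i(z_i)\quad\text{if, among the pairs other than } i,\text{ none is violated and at least one is empty.} \tag{5.1}$$

In particular $\psi_i(0)=\Phi(0)$, and $\psi_i(a)>\Phi(0)$ for $a>0$.

**SMOOTH FUNCTIONS:** Suppose that $n\ge4$ and that $\Phi$ is differentiable, relative to the closed orthant, at each of its points. Fix $i\ne l$ and $f>0$. Let $a>0$ be so small that $\psi_i(a)<\psi_l(f)$.

Let $z(\tau)$ have pair $i$ equal to $a/(1+\tau)$, pair $l$ equal to $6\tau f$, and all other pairs empty. By (4.3) and continuity,

$$\Phi(z(\tau))\ge\psi_i(a)=\Phi(z(0)).$$

By (5.1), the derivatives of $\Phi$ at $z(0)$ with respect to both members of pair $l$ vanish. Differentiating at $\tau=0$ thus gives $\nabla\psi_i(a)\cdot a\le0$ for all small $a>0$. Hence $\psi_i(t,t)$ is non-increasing for small $t>0$, contrary to the Comparison Lemma. This is the

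**NON-SMOOTHNESS THEOREM:** For $m=0$ and $n\ge4$, no descent function is differentiable throughout the closed orthant. In particular, none is a polynomial.

The number four cannot be lowered. If $N\le3$, a vertex has at most one violated pair, say $i$. The direction $h$ of the edge in the Edge Lemma then has $\pi(h_i)=\sum_j\pi(h_j)$, which is non-negative by [7, (4.4)]. Since $c_i\cdot h_i<0$, neither member of pair $i$ rises and at least one falls. So the gap $\sum_j\pi(z_j)$ is itself a descent function for these sizes.

**SUMS OVER PAIRS:** Let $\phi$ be continuous on the closed quadrant, with $\phi(0,0)=0$, and suppose that $\Phi_\phi$ is a descent function for every size. By (5.1) and the sentence following it, $\phi$ vanishes on the axes and is positive off them.

To prove concavity, let $a\pm f>0$. Choose $g>0$ with $\pi(g)>|\pi(f)|$, an integer $j\ge1$, and $\delta>0$. Apply the Chord Lemma with $n=12$ and $k=6$, taking the violated pairs and their directions to be

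$$(a,\ a,\ jg,\ jg,\ \delta g,\ \delta g),\qquad(f,\ -f,\ g,\ -g,\ \delta g,\ -\delta g).$$

The ends of the chord are $z\pm h$. The function $\Phi_\phi$ has the same value at both, and by continuity that value is at most $\Phi_\phi(z)$. Letting $\delta\to0$,

$$\big[\phi(a+f)+\phi(a-f)-2\phi(a)\big]+\big[\phi((j+1)g)+\phi((j-1)g)-2\phi(jg)\big]\le0 .$$

If the first bracket were positive, the second differences of the sequence $\phi(jg)$ would lie below a negative constant, and the sequence would eventually be negative. Hence $\phi$ is midpoint concave on the open quadrant. Being continuous, it is concave on the closed quadrant.

A non-negative concave function on the quadrant is non-decreasing in each argument. Suppose $\phi$ is not strictly increasing in the first argument on the open quadrant. Then there are $s,t>0$ such that $\phi(\cdot,t)$ has a constant value $M$ on $[s,\infty)$. Consider the linear program of minimizing $tx_1+\frac t2x_2$ subject to $x\ge0$, $x_1\le2s$ and $x_1+x_2\ge s$. Its equations (2.1) read

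$$y_1=2s-x_1,\quad y_2=x_1+x_2-s,\quad v_1=t+u_1-u_2,\quad v_2=\tfrac t2-u_2 .$$

The point with $x=(2s,0)$ and $u=0$ is a non-degenerate vertex. It is not a solution, and $\Phi_\phi=M$ there. Its four edges behave as follows.

- Raising $x_2$ or $u_1$ gives a ray.
- Raising $y_1$ leads to a neighbor with value $\phi(s,t)=M$.
- Raising $u_2$ leads to a neighbor with value $\phi(2s,t/2)+\phi(s,t/2)$, which is at least $M/2+M/2$ by concavity.

No neighbor is lower, a contradiction. The dual linear program has the same polyhedron with every pair reversed, and so settles the second argument. With the Existence Theorem, this establishes the

**DESCENT CRITERION:** Let $\phi$ be continuous on the closed quadrant, with $\phi(0,0)=0$. Then $\Phi_\phi$ is a descent function for every size if, and only if, $\phi$ is admissible.

For $q>0$, the function $(st)^q$ is admissible exactly when $q\le\frac12$, so the square root in (3.2) is the highest power that works. The function $\operatorname{Min}\{s,t\}$ is concave but not admissible.

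## 6. THE NUMBER OF STEPS

**LENGTH THEOREM:** Let $n\ge9$, and let $\Phi$ be any descent function for the size $(0,n)$. There is a test problem, all of whose vertices are non-degenerate, with a vertex having the following property. Every path of edges from that vertex to a solution, on whose successive vertices $\Phi$ does not increase, has at least $2^{\lfloor(n-1)/4\rfloor}$ edges.

The polyhedron itself is not the obstacle, since any two of its vertices are joined by $n^{O(\log n)}$ edges [8].

**PROOF:** Put $d=\lfloor(n-1)/4\rfloor\ge2$. In (a) we build a long path on which only one pair, numbered $0$, fails to be complementary. In (b) and (c) we arrange that every edge leaving the path creates a new violation which is large compared with the change in pair $0$. In (d) we scale the problem to suit $\Phi$. Until then, the members of pair $0$ are unrestricted in sign, and the words single and empty refer only to the other pairs.

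**(a) A long path.** We use the triangular matrix of Murty [11]. Put $r_k=2^{d-k}$, and define affine functions of $x_0,\dots,x_d$ by

$$s_0=x_0,\qquad \hat v_k=x_k+s_{k-1}-r_k,\qquad s_k=x_k+\hat v_k\qquad(k=1,\dots,d).$$

For each $x_0$, the conditions $x_k\ge0$, $\hat v_k\ge0$, $x_k\hat v_k=0$ $(k\ge1)$ have exactly one solution, and on it $s_k=|s_{k-1}-r_k|$. If $0\le x_0\le2^d$, then $0\le s_k\le r_k$ for all $k$.

Pair $k$ is empty just when $s_k=0$. This never happens for non-integral $x_0$. An integer $x_0$ strictly between $0$ and $2^d$ is an odd multiple of exactly one $r_k$, and then so are $s_0,\dots,s_{k-1}$. Hence $s_{k-1}=r_k$, $s_k=0$, and $s_j=r_j$ for $j>k$. So exactly one pair is empty.

Between consecutive integers, the same $d$ constraints are tight. By triangularity they define a line, and at each end one further constraint, not constant on that line, becomes tight. The values $x_0=1,\dots,2^d-1$ therefore give a path of non-degenerate vertices of the polyhedron defined by $x_k\ge0$, $\hat v_k\ge0$ $(k\ge1)$.

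For $\kappa>0$ let

$$F=\tfrac12\Big(x_0^2+\sum_{k=1}^d\kappa^k\hat v_k^{\,2}\Big),\qquad v=\nabla F .$$

This function is strictly convex. For $k\ge1$, the affine function $\kappa^{-k}v_k$ tends to $\hat v_k$ as $\kappa\to0$. Fix $\kappa$ so small that the same sets of tight constraints give a path $\Gamma$ of non-degenerate vertices in

$$Q=\{x\mid x_k\ge0,\ v_k\ge0\ \ (k=1,\dots,d)\}$$

[App. d]. Call these $2^d-1$ vertices *corners*. Each has exactly one empty pair, and no other point of $\Gamma$ has any.

**(b) Shortening the other edges.** For each $k\ge1$ introduce the three hyperplanes

$$x_k=\theta,\qquad v_k=\theta,\qquad x_k+v_k=\theta+\theta^2, \tag{6.1}$$

where $\theta>0$ is small. Write the $3d$ hyperplanes as $\ell_h(x)=0$. The path $\Gamma$ meets those of pair $k$ only near corners at which pair $k$ is empty. Each edge of $\Gamma$ is crossed four times, twice near each end. The crossings are transversal, and each lies on just one hyperplane. Call the corners and the crossings *stations*.

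For each $h$ adjoin a variable $\xi_h$, with the constraints

$$\xi_h\ge0,\qquad \eta_h=\xi_h+\ell_h(x)\ge0,$$

and regard $(\xi_h,\eta_h)$ as a new pair. Lift $\Gamma$ by requiring $\xi_h\eta_h=0$ for all $h$. By the argument of (a), the stations become non-degenerate vertices, each with exactly one empty pair. Except at the two ends of the path, raising the two members of the empty pair leads to the two adjacent stations.

Every other edge at a station raises the zero member of a single pair. Call it a *side edge*.

A side edge belonging to a new pair leaves $x$ fixed and raises $\xi_h$ and $\eta_h$ at the same rate.

Consider a side edge belonging to an old pair $k$. Say that it raises $x_k$ from $0$ to $t$; the case of $v_k$ is the same. Its direction in $x$ belongs to a finite set independent of $\theta$, because the normals of (6.1) do not depend on $\theta$. Hence $x_0$, $v_0$ and $v_k$ change by at most $Lt$, with $L$ independent of $\theta$. No $\ell_h$ changes sign along the edge, because one member of each new pair is held at zero. There are two cases.

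1. The station lies on the second or third hyperplane (6.1) of pair $k$. The edge stays in that hyperplane and cannot cross the other of the two. Thus $t\le\theta^2$, and $v_k\ge\theta$ throughout.
2. The station lies on neither. It is then at or near a corner where a different pair is empty. The first hyperplane forces $t\le\theta$, and $v_k$ stays above a positive constant independent of $\theta$.

In both cases the edge is bounded. At its far end, the ratio $x_kv_k/t^2=v_k/t$ tends to infinity as $\theta\to0$. Writing $\|\cdot\|$ for the maximum norm, we can therefore fix $\theta$ so that every such edge, from a station $z$ to its far end $\bar z$, satisfies

$$\sqrt{\pi(\bar z_k)}>12\,\|\bar z_0-z_0\|. \tag{6.2}$$

**(c) Returning to a quadratic program.** For $\nu>0$ let

$$F^+(x,\xi)=F(x)+\tfrac\nu2\sum_h\eta_h^2 .$$

This is strictly convex in $4d+1$ variables. The partner of $\xi_h$ is $\nu\eta_h$, and the partner of $x_k$ differs from $v_k$ by $\nu$ times a fixed affine function. The constraints of (b) are thus changed by $O(\nu)$. For small $\nu$, the path of stations and the inequalities (6.2) persist [App. d].

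On a side edge belonging to a new pair, with its direction suitably scaled, $\xi_h$ and $\eta_h$ now rise at rates $1+O(\nu)$, while pair $0$ moves at rate $O(\nu)$. The velocity $g$ of the pair $(\xi_h,\nu\eta_h)$ is positive, and $\sqrt{\pi(g)}$ is asymptotic to $\sqrt\nu$. For small $\nu$ this exceeds twelve times the speed of pair $0$.

Fix such a $\nu$, and add idle pairs to reach $n$ variables. For every side edge at a station $z$, belonging to a pair $l$, there is now a vector $e>0$ with $\pi(e)=1$ such that

$$\bar z_l>12\,\|\bar z_0-z_0\|\;e\qquad\text{for every point }\bar z\ne z\text{ of the edge}. \tag{6.3}$$

For an old pair, take $e$ proportional to the value of that pair at the far end. For a new or idle pair, take $e$ proportional to its velocity. Let $E$ be the finite set of these vectors $e$.

**(d) Scaling.** Let $\psi_i(e^*)$ be the least of the numbers $\psi_l(e)$, with $1\le l\le n$ and $e$ in $E$. Renumber the pairs so that pair $0$ receives the index $i$. For small $\epsilon>0$, replace that pair by

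$$\Big(e_1^*\big(\tfrac12+\epsilon x_0\big),\ \ e_2^*\big(\tfrac12+\epsilon v_0\big)\Big),$$

and multiply every other pair by $\epsilon$. Since $e_1^*e_2^*=1$, the result is the graph of the gradient, in the new variables, of $\epsilon^2F^++\frac12e_2^*x_i$, the idle terms being included in $F^+$. Imposing non-negativity on pair $i$ gives a test problem.

For small $\epsilon$, each station $z$ is an $i$-simple vertex with $z_i<e^*$. By (4.2),

$$\Phi(z)<\psi_i(e^*)\le\psi_l(e)\qquad\text{for all }l\text{ and all }e\text{ in }E. \tag{6.4}$$

Let $\bar z$ be a neighbor of $z$ along a side edge, with $l$ and $e$ as in (6.3).

Suppose first that the edge was bounded before scaling. Let $\Delta$ be the norm of the change in pair $0$ along it, before scaling. By (6.3) we can choose $\sigma>2\Delta$ such that the unscaled pair $l$ at the far end exceeds $6\sigma e$. Put $\tau=\epsilon\sigma$. For small $\epsilon$, pair $i$ is positive on the whole edge, and

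$$(1+\tau)\big(\tfrac12+\epsilon\bar x_0\big)-\big(\tfrac12+\epsilon x_0\big)\ge\epsilon\big(\tfrac\sigma2-\Delta\big)+O(\epsilon^2)>0 .$$

The same holds for $v_0$. Thus

$$(1+\tau)\bar z_i>z_i,\qquad \bar z_l/(6\tau)>e. \tag{6.5}$$

Suppose instead that the edge was a ray before scaling. It can now end only where a member of pair $i$ vanishes. For small $\epsilon$ this requires an unscaled change of at least $1/(4\epsilon)$ in pair $0$, and (6.3) gives

$$\bar z_l>3e . \tag{6.6}$$

Fix $\epsilon$ small enough for all the finitely many edges. Then alter the linear term of the objective slightly, so that every vertex becomes non-degenerate [App. e]. The directions of the edges at the stations are unchanged, and their ends move continuously. Hence $z_i<e^*$ and (6.4)–(6.6) remain true.

In the first case, $\bar z$ now has exactly two violated pairs and two empty pairs. By (4.2), (6.4) and (6.5), both terms in the Exchange Lemma exceed $\Phi(z)$. In the second case $\bar z$ is $l$-simple, and $\Phi(\bar z)>\psi_l(e)>\Phi(z)$. So every side edge which has a far end leads to a larger value of $\Phi$.

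Start at the middle corner. A path on which $\Phi$ does not increase must pass from station to adjacent station until it reaches an end of $\Gamma$, and no station is a solution. Consecutive corners are five edges apart. A path to a solution therefore has at least $5(2^{d-1}-1)\ge2^d$ edges, and the proof is complete.

## 7. OTHER PROPOSALS

Recasting complementarity as concave minimization is an established idea. Thoai and Tuy [13] and Mangasarian [10] use piecewise linear concave functions for general matrices, and Mangasarian's successive linearization stops at a solution or at a stationary point. Paparrizos and Solow [12] improve a sum of minima along basic points which need not be non-negative. The Existence Theorem adds that, on the polyhedron (2.1), an admissible function has no false local minimum among the vertices. The Descent Criterion shows that admissibility cannot be weakened.

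Forbidding a variable to enter while its partner is basic is the device of Wolfe [14] and Lemke [9]. Their methods keep complementarity and use artificial variables to work toward feasibility. That of Section 3 keeps feasibility and works toward complementarity, from any vertex.

The multiplier computation behind the Edge Lemma is adapted from the one which Cottle, Pang and Venkateswaran [3] use for Kuhn-Tucker points of the gap. It needs less than (2.2): it is enough that the numbers $\pi(w_i)$ all vanish whenever they are all non-negative. For a system $x\ge0$, $v=Mx+q\ge0$, this is the definition of a row sufficient matrix $M$ in [3]. The Edge Lemma and the Existence Theorem therefore hold for all such systems, including those whose matrix has positive principal minors.

Murty [11] and Fathi [5] gave exponential examples for particular complementary pivoting methods, the latter with symmetric positive definite matrices. Part (a) of Section 6 is a version of their construction. Bach, Disser, Huiberts and Mosis [1] prove an exponential bound for the active-set method under every pivot rule, with a convex objective designed together with its polytope. In the Length Theorem the guiding function is given in advance and may be any descent function, and the underlying problem is strictly concave maximization. The theorem does not restrict methods which are not bound to descend a fixed function of the vertex.

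## 8. APPENDIX

(a) If $v=Mx+q$ with $M$ symmetric and positive definite, then $x=M^{-1}v-M^{-1}q$ has the same form. Reversing every pair therefore turns the polyhedron of one test problem into that of another.

(b) A single pair with value $(s,t)$ is made *idle* by giving $x_l$ only the terms $\frac12x_l^2+(t-s)x_l$ in $F$. Then $v_l=x_l+t-s$. Raising the zero member of this pair produces a ray and affects no other pair. Along all other edges at the vertex, the pair is constant.

(c) If $f'g>0$, then

$$G=\frac{gg'}{f'g}+\Big(I-\frac{ff'}{f'f}\Big)$$

is symmetric and satisfies $Gf=g$. Both terms are positive semidefinite. The second vanishes only on multiples of $f$, and the first is positive on $f$. Hence $G$ is positive definite.

(d) A non-degenerate vertex of a system of affine inequalities is the solution of a non-singular linear system. So is each of its edge directions, when normalized by the rate at which the released constraint grows. Under small changes of the coefficients, these solutions vary smoothly and the slack constraints stay slack. The length of an edge is the least ratio of a slack to its rate of decrease. A bounded edge therefore stays bounded, and its far end varies continuously.

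(e) A degenerate vertex of (2.1) expresses the right side as a combination of fewer than $N$ columns. Such right sides lie in finitely many proper subspaces, which an arbitrarily small change avoids. For $m=0$ the right side is $p'$.
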